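\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\done}{\hfill$\square$}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{Simplifying and Correcting the Limit Theory of\\
Reweighted Atomic Norm Minimization via Scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The reweighted atomic-norm method of Yang and Xie is built on a log-det sparse
metric with a parameter $\eps$. Their main theorem describes, as $\eps\to0$,
the value of the metric, the small eigenvalues of its optimizer and the cluster
points of that optimizer. However, the claim about the value is false as
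stated, so the theorem cannot be proved in full. In this paper, a short
elementary proof of all three claims is given for every signal that is not a
limit of sparser signals. This covers all signals of length $N$ with at most
$(N+1)/2$ frequencies, and for $N\ge3$ a counterexample is given at every
larger order. The second and third claims are proved for all signals, and the
limit $\eps\to+\infty$ is obtained in a few lines.
\end{abstract}

\section{Introduction}

Atomic norm methods estimate a sparse spectrum without a frequency grid. Their
recovery guarantees, obtained by Cand\`es and Fernandez-Granda \cite{CF} for
complete data and later for partial data \cite{TBSR} and multiple snapshots
\cite{YXexact}, require separated frequencies. To resolve closer ones, Yang and
Xie \cite{YX} replace the trace in the semidefinite form of the atomic norm by
the log-det surrogate of \cite{FHB}. They justify the resulting metric by two
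theorems, which link it to the atomic norm for large $\eps$ and to the atomic
$\ell_0$ norm for small $\eps$. The latter is the main result. The proofs are
deferred to \cite{YXjournal}, and a multilevel analogue appears in \cite{YXS}.
For unstructured affine rank minimization, Kr\"amer \cite[Theorem 2.4]{K} shows
that convergent log-det minimizers have quickly decaying trailing singular
values, and that their limit has least rank and, among such matrices, the least
product of nonzero singular values. He also notes that unbounded feasible
sequences may approach a rank below the minimum \cite[Proposition 1.3]{K}.

In this paper, we give a direct proof that uses a single optimality condition
for the log-det problem, obtained by multiplying the optimizer by a scalar. A
Gram--Schmidt step turns this condition into an explicit lower bound on the
product of the leading eigenvalues, and one comparison inequality does the
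rest. The bound involves the distance from the signal to the set of sparser
signals. Since frequencies can collide, this distance can be zero, and we show
that the first claim of the main theorem can then fail. We determine exactly
the orders at which this happens and prove that the other two claims survive.
We know of no earlier counterexample.

\section{Preliminary Results}

\subsection{Problem Formulation}

Let $a(f)=[1,e^{i2\pi f},\dots,e^{i2\pi(N-1)f}]^T$, with $f$ taken modulo $1$.
Fix $Y\in\bC^{N\times L}$ and let $r=\|Y\|_{\cA,0}$ be the least number of
terms in a decomposition $Y=\sum_k a(f_k)s_k$ with $s_k\in\bC^{1\times L}$. Let
$\cT$ be the cone of $N\times N$ positive semidefinite Toeplitz matrices. For
$T\in\cT$ put
\[
g(T)=\tr(Y^HT^{-1}Y):=\sup_{t>0}\tr\big(Y^H(T+tI)^{-1}Y\big).
\]
The function $g$ is lower semicontinuous, satisfies $g(tT)=g(T)/t$, and is
finite exactly when the range of $T$ contains the columns of $Y$. The atomic
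norm \cite{TBSR,YXexact} and the sparse metric \cite{YX} are given by
\begin{align}
2\sqrt N\,\|Y\|_{\cA}&=\min_{T\in\cT}\ \tr T+g(T),\label{eq:AN}\\
\cM^\eps(Y)&=\min_{T\in\cT}\ \ln|T+\eps I|+g(T).\label{eq:M}
\end{align}
The objective in \eqref{eq:M} is lower semicontinuous and tends to infinity
with $\|T\|$, so the minimum is attained. Throughout, $T_\eps$ is any minimizer
and $\lambda_1\ge\dots\ge\lambda_N$ are its eigenvalues. We assume $Y\ne0$, as
otherwise $T_\eps=0$ and $\cM^\eps(Y)=N\ln\eps$.

Two textbook facts will be used. The Vandermonde decomposition \cite{SM} writes
any $T\in\cT$ of rank $K$ as
\begin{equation}\label{eq:V}
T=A\diag(p)A^H,\qquad A=[a(f_1),\dots,a(f_K)],\qquad p_k>0.
\end{equation}
The formula for the least-norm solution of a linear system gives, for any
matrix $B$,
\begin{equation}\label{eq:LS}
g(BB^H)=\min\{\fro{Z}^2: BZ=Y\}.
\end{equation}
In \eqref{eq:V} the columns of $A$ are independent. So if $g(T)<\infty$, there
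are unique $s_k$ with $Y=\sum_{k=1}^K a(f_k)s_k$, and
$g(T)=\sum_k\|s_k\|_2^2/p_k$. In particular, $g(T)<\infty$ forces
$\rank T\ge r$. A shortest decomposition of $Y$ shows that
\[
\cT_r=\{R\in\cT:\ \rank R=r,\ g(R)<\infty\}
\]
is nonempty.

\subsection{Existing Statement and Approach}

Theorem 2 of \cite{YX} makes three claims for every $Y$ as $\eps\to0$.
\begin{enumerate}
\item[(C1)] $\cM^\eps(Y)\sim(r-N)\ln\frac1\eps$ when $r<N$, whereas the metric
is a positive constant when $r=N$.
\item[(C2)] The eigenvalues $\lambda_k$, $k>r$, vanish or decay as fast as
$\eps$. We take this to mean $\lambda_k=O(\eps)$.
\item[(C3)] Each cluster point of $T_\eps$ equals
$\sum_{k=1}^r\|s_k\|_2^2\,a(f_k)a(f_k)^H$ for some decomposition
$Y=\sum_{k=1}^r a(f_k)s_k$.
\end{enumerate}
The clause for $r=N$ cannot hold literally. The metric increases strictly with
$\eps$, and for $Y=\alpha I$ it tends to $N(1+\ln|\alpha|^2)$, which may be
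negative. We read this clause as convergence to a finite constant.

The existing argument, in the form given in \cite{YXS}, first shows that the
optimizers are bounded, then bounds $\lambda_r$ away from zero, and then
derives the asymptotics. It starts by setting to zero the derivative of the
objective in each eigenvalue separately. In general such a variation destroys
the Toeplitz structure, and Section \ref{sec:collide} shows that the optimizers
of \eqref{eq:M} can be unbounded. We have not checked
\cite[Appendix B]{YXjournal} line by line. Our counterexamples concern the
statement itself, and we use no result of \cite{YX,YXjournal,YXS}.

\section{Obtaining Both Limits via Scaling}

The first result is a nonasymptotic form of \cite[Theorem 1]{YX}.

\begin{thm}\label{thm:large}
Let $m=2\sqrt N\,\|Y\|_{\cA}\,\eps^{-1/2}$. For every $\eps>0$,
\[
\ln(1+m)\le\cM^\eps(Y)-N\ln\eps\le m.
\]
In particular, $\cM^\eps(Y)-N\ln\eps\sim m$ as $\eps\to+\infty$.
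\end{thm}
\emph{Proof:} See Appendix \ref{app:large}.

\medskip
For the other limit, define the distance from $Y$ to the sparser signals,
\[
d=\inf\{\fro{Y-X}:\ \|X\|_{\cA,0}<r\}.
\]

\begin{thm}\label{thm:small}
Let $\eps\to0$.
\begin{enumerate}
\item If $d>0$, then (C1) and (C2) hold, and
$\cM^\eps(Y)=(r-N)\ln\frac1\eps+O(1)$.
\item (C3) holds for every $Y$.
\end{enumerate}
\end{thm}
\emph{Proof:} See Appendix \ref{app:small}.

\medskip
Theorem \ref{thm:small} rests on the bound
$\lambda_1\cdots\lambda_r\ge(d/N)^{2r}$, valid for every $\eps>0$. This bound
replaces both preparatory steps of the existing argument, and eigenvectors play
no role. Its proof selects columns as in pivoted QR factorization \cite{BG}.
Treating the $r$ leading eigenvalues apart from the others is common to
\cite{YXS,K}, and our proof of (C3) passes through a limiting minimization
problem analogous to the one in \cite{K}.

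\section{Colliding Frequencies}\label{sec:collide}

\subsection{A Sharp Sparsity Threshold}

The hypothesis $d>0$ is mild, but it cannot be dropped from (C1).

\begin{thm}\label{thm:sharp}
The following statements hold.
\begin{enumerate}
\item If $2r\le N+\rank Y$, and in particular if $2r\le N+1$, then $d>0$.
\item If $N\ge3$ and $N+2\le2r\le2N$, there is $Y\in\bC^N$ with
$\|Y\|_{\cA,0}=r$ such that, as $\eps\to0$,
\begin{equation}\label{eq:fail}
\cM^\eps(Y)\le\big(r-\tfrac12-N\big)\ln\tfrac1\eps+O(1).
\end{equation}
Hence (C1) is false for this $Y$.
\end{enumerate}
\end{thm}
\emph{Proof:} See Appendix \ref{app:sharp}.

\medskip
The first part needs no frequency separation and contains the classical
identifiability range $2r<N+\rank Y$ of \cite{WZ}. A small instance of the
second part is $Y=\frac12[-3,-1,1,3]^T$, with $N=4$ and $r=3$. Here (C1)
predicts $\cM^\eps(Y)\sim-\ln\frac1\eps$, whereas
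$\cM^\eps(Y)\le-\frac32\ln\frac1\eps+O(1)$. The reason is that two merging
sinusoids approximate this ramp arbitrarily well. The same mechanism separates
the rank of a tensor from its border rank \cite{dSL}.

\subsection{Extension to Arbitrary Signals}

The last result completes (C2) and gives the form of (C1) that is always true.
It is needed only when $d=0$, and it is the only place where we use a tool
beyond matrix analysis, namely the power-law behavior of semialgebraic
functions.

\begin{thm}\label{thm:all}
For every $Y\ne0$ there are a rational $\rho\in[1,r]$ and a real $C$ such that
\[
\cM^\eps(Y)=(\rho-N)\ln\tfrac1\eps+C+o(1)\qquad\text{as }\eps\to0.
\]
If $r<N$, then $\lambda_{r+1}\le(r+o(1))\,\eps$. Hence (C2) holds for every $Y$.
\end{thm}
\emph{Proof:} See Appendix \ref{app:all}.

\medskip
Thus (C1) holds exactly when $\rho=r$. This is the case when $d>0$, while
$\rho\le r-\frac12$ for the counterexamples of Theorem \ref{thm:sharp}.

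\section{Conclusion}

In this paper, the main theorem of \cite{YX} was derived from a scaling
identity, a Gram--Schmidt bound and one comparison inequality, for every signal
that is not a limit of sparser ones. Its two claims about the optimizer were
shown to hold for all signals. For $N\ge3$, its claim about the value holds for
all signals of order $r$ if and only if $2r\le N+1$.

\appendix

\section{Proof of Theorem \ref{thm:large}}\label{app:large}

For $T\in\cT$ let $t=\tr T/\eps$. Rescaling $T$ by $\sqrt\eps$ in
\eqref{eq:AN} shows that the minimum of $t+g(T)$ over $\cT$ is $m$. Since
$1+t\le|I+T/\eps|\le e^t$ and $1+t+g(T)\le(1+t)e^{g(T)}$,
\[
\ln\big(1+t+g(T)\big)\le\ln|I+T/\eps|+g(T)\le t+g(T).
\]
Now minimize each of the three expressions over $\cT$. \done

\section{Proof of Theorem \ref{thm:small}}\label{app:small}

At $tT_\eps\in\cT$, $t>0$, the objective in \eqref{eq:M} equals
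$\sum_k\ln(t\lambda_k+\eps)+g(T_\eps)/t$. Its derivative vanishes at $t=1$, so
\begin{equation}\label{eq:scale}
g(T_\eps)=\sum_{k=1}^N\frac{\lambda_k}{\lambda_k+\eps}\le N.
\end{equation}
When $g(T)<\infty$, let $G(T)$ be $g(T)$ plus the logarithm of the product of
the $r$ largest eigenvalues of $T$. For any fixed $R\in\cT_r$, evaluating the
objective at $T_\eps$ and at $R$ gives
\begin{equation}\label{eq:compare}
G(T_\eps)+\sum_{k>r}\ln\Big(1+\frac{\lambda_k}{\eps}\Big)
\ \le\ \cM^\eps(Y)+(N-r)\ln\frac1\eps\ \le\ G(R)+o(1).
\end{equation}

\emph{Part 1.} It suffices to bound $G(T_\eps)$ from below. Then
\eqref{eq:compare} bounds both its middle expression and $\lambda_k/\eps$ for
$k>r$. When $r=N$, the metric is bounded and monotone in $\eps$, so it
converges.

By \eqref{eq:V}, $T_\eps=BB^H$, where $B$ has at most $N$ columns, each a
multiple of some $a(f)$. By \eqref{eq:LS} and \eqref{eq:scale}, $Y=BZ$ with
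$\fro{Z}^2\le N$. Suppose that fewer than $r$ columns of $B$ have been chosen,
and let $\Pi$ be the orthogonal projector whose kernel is their span. Since
$\|Y-\Pi Y\|_{\cA,0}<r$,
\[
d\le\fro{\Pi Y}\le\sqrt N\,\fro{\Pi B}.
\]
Hence some column $b$ has $\|\Pi b\|_2\ge d/N$, and we choose it next. After
$r$ choices we have a submatrix $B_r$ with $|B_r^HB_r|\ge(d/N)^{2r}$, by
Gram--Schmidt. As $T_\eps\ge B_rB_r^H$, it follows that
$\lambda_1\cdots\lambda_r\ge(d/N)^{2r}$, and so $G(T_\eps)\ge2r\ln(d/N)$.

\emph{Part 2.} Let $T_\eps\to T_0$ along a sequence $\eps\to0$. By
\eqref{eq:scale} and lower semicontinuity, $g(T_0)\le N$. Hence
$\rank T_0\ge r$ and $\liminf G(T_\eps)\ge G(T_0)>-\infty$. Now
\eqref{eq:compare} shows that $\lambda_k\to0$ for $k>r$ along the sequence, and
that $G(T_0)\le G(R)$. Thus $T_0$ lies in $\cT_r$ and minimizes $G$ there.
Write $T_0$ as in \eqref{eq:V}, with $Y=\sum_{k=1}^ra(f_k)s_k$. Then
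\[
G(T_0)=\ln|A^HA|+\sum_{k=1}^r\Big(\ln p_k+\frac{\|s_k\|_2^2}{p_k}\Big).
\]
Each $p_k$ can range over $(0,\infty)$ without leaving $\cT_r$ or changing $A$
and the $s_k$. Minimality therefore gives $p_k=\|s_k\|_2^2$. \done

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}

\emph{Part 1.} This is the spatial smoothing argument, cf.\ \cite{SWK}. For
$X\in\bC^{N\times L}$ let $H(X)=[X_1,\dots,X_{N-r+1}]$, where $X_j$ consists of
rows $j,\dots,j+r-1$ of $X$. Each sinusoid contributes a term of rank one, so
$\rank H(X)\le\|X\|_{\cA,0}$. A shortest decomposition $Y=AS$ gives
\[
H(Y)=V[S,ES,\dots,E^{N-r}S],\qquad E=\diag(e^{i2\pi f_k}),
\]
where $V$ is the invertible matrix formed by the first $r$ rows of $A$. Let
$U_j$ be the column space of $[S,\dots,E^jS]$. If $U_{j+1}=U_j$, then $U_j$ is
$E$-invariant. It is then spanned by coordinate vectors, because the $f_k$ are
distinct, and it equals $\bC^r$, because $S$ has no zero row. Consequently
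$\dim U_{N-r}\ge\min(r,\rank Y+N-r)=r$. So $H(X)$ has full rank $r$ at $X=Y$
and therefore in a neighborhood of $Y$. This proves $d>0$.

\emph{Part 2.} Let $c=[0,1,\dots,N-1]^T$. We first show that
\begin{equation}\label{eq:ramp}
Y=c+\beta_0a(0)+\sum_{k=1}^q\beta_ka(f_k),\quad q\le N-2
\quad\Longrightarrow\quad
\cM^\eps(Y)\le\big(q+\tfrac52-N\big)\ln\tfrac1\eps+O(1).
\end{equation}
Put $\delta=\eps^{1/4}$, $v=(\cos j\delta)_{j=0}^{N-1}$,
$w=(\sin j\delta)_{j=0}^{N-1}$, and
\[
B=[v/\delta,\ w/\delta,\ a(f_1),\dots,a(f_q)],\qquad T=BB^H+\eps I.
\]
The entries of $vv^T+ww^T$ are $\cos((j-l)\delta)$, so $T\in\cT$. Since
$c=w/\delta+O(\delta^2)$ and $a(0)=v+O(\delta^2)$, we have
$Y=Bz+O(\sqrt\eps)$ with $z=[\beta_0\delta,1,\beta_1,\dots,\beta_q]^T$.
Applying \eqref{eq:LS} to $[B,\sqrt\eps I]$ gives $g(T)=O(1)$. The first column
of $B$ is $O(1/\delta)$ and the others are bounded, so by Hadamard's inequality
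\[
|T+\eps I|=(2\eps)^{N-q-2}\,|B^HB+2\eps I|
=O(\eps^{N-q-2}\delta^{-2})=O(\eps^{N-q-5/2}).
\]
This proves \eqref{eq:ramp}.

It remains to choose $Y$ of order $r$. If $h$ is the coefficient vector of a
polynomial $P$ of degree less than $N$, then $h^Ta(f)=P(e^{i2\pi f})$ and
$h^Tc=P'(1)$. Suppose that $c$ is a combination of $K$ sinusoids with distinct
nodes $z_k=e^{i2\pi f_k}$, where $1\le K<N$. Then $P(z)=\prod_k(z-z_k)$
satisfies $P'(1)=0$. This is impossible: either $1$ is a simple zero of $P$, or
\[
\operatorname{Re}\frac{P'(1)}{P(1)}
=\sum_k\operatorname{Re}\frac1{1-z_k}=\frac K2>0.
\]
Hence $\|c\|_{\cA,0}=N$.

For $r=N$, take $Y=c$ and $q=0$. For $r<N$, expand
$c=\sum_{k=0}^{N-1}a(k/N)s_k$ in the Fourier basis and take
$Y=\sum_{k=1}^ra(k/N)s_k$. Its order is exactly $r$, since a shorter
decomposition would shorten that of $c$. It has the form in \eqref{eq:ramp}
with $q=N-1-r$. In both cases the hypotheses give $q+\frac52\le r-\frac12$,
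which proves \eqref{eq:fail}. \done

\medskip
For these signals, \eqref{eq:fail} and \eqref{eq:compare} force
$G(T_\eps)\to-\infty$. By Part 2 of Appendix \ref{app:small}, this cannot
happen along a convergent sequence of optimizers. Hence $\|T_\eps\|\to\infty$.

\section{Proof of Theorem \ref{thm:all}}\label{app:all}

We use the following standard consequence of the Tarski--Seidenberg theorem and
Puiseux expansion (see, e.g., \cite{vdDM}). If the graph of
$D:(0,\infty)\to(0,\infty)$ is defined by finitely many real polynomial
equations and inequalities, logical connectives and real quantifiers, then
$D(\gamma)\sim\kappa\gamma^{-\rho}$ as $\gamma\to0$, for some $\kappa>0$ and
some rational $\rho$. This applies to
\[
D(\gamma)=\inf\{|I+S|:\ S\in\cT,\ g(S)\le\gamma\},
\]
because by \eqref{eq:LS} the condition $g(S)\le\gamma$ says that $S=BB^H$,
$BZ=Y$ and $\fro{Z}^2\le\gamma$ for some square $B$ and some $Z$. Taking
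$S=g(R)R/\gamma$ with $R\in\cT_r$ gives $\rho\le r$. The inequalities
$|I+S|\ge\|S\|_2\ge\fro{Y}^2/g(S)$ give $\rho\ge1$.

Substituting $T=\eps S$ in \eqref{eq:M} shows that
\[
\cM^\eps(Y)-N\ln\eps\le\ln D(\eps x)+x\qquad\text{for all }x>0.
\]
Equality holds at $x_\eps=g(T_\eps)$, as the choice $S=T_\eps/\eps$ shows.
Uniformly for $x\in(0,N]$,
\[
\ln D(\eps x)+x=\rho\ln\tfrac1\eps+\ln\kappa+\varphi(x)+o(1),
\qquad\varphi(x)=x-\rho\ln x.
\]
This interval contains $\rho$ and, by \eqref{eq:scale}, also $x_\eps$. Hence
$\varphi(x_\eps)\le\varphi(\rho)+o(1)$. Since $\varphi$ is strictly convex with
its minimum at $\rho$, we get $x_\eps\to\rho$, and the expansion of
$\cM^\eps(Y)$ follows with $C=\ln\kappa+\varphi(\rho)$. Finally, if $r<N$, then
\eqref{eq:scale} gives
\[
(r+1)\frac{\lambda_{r+1}}{\lambda_{r+1}+\eps}\le x_\eps\le r+o(1),
\]
which rearranges to $\lambda_{r+1}\le(r+o(1))\,\eps$. \done

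\end{document}
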